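# Stochastic Load Balancing and the Price of Allocating in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

*We study how much expected makespan is lost by allocating independent stochastic jobs to $m$ identical machines in advance, instead of dispatching them as machines become free. For exponential jobs, the worst-case ratio converges, as $m\to\infty$, to $1/(1-(1+\sqrt2)e^{-\sqrt2})\approx 2.421$. It does so from below, at rate $\Theta(\log\log m/\log m)$. We also find the worst-case ratio, over all $m$, of Graham's rule applied to the means. It is the root $\rho\approx3.146$ of $\rho-\ln\rho=2$ for exponential jobs, and it is $4$ for jobs with decreasing failure rates. The same two constants are the worst-case ratios between the best allocation and a scheduler that knows all sizes. For Weibull jobs with tails lighter than exponential, the loss is unbounded.*

## 1 Introduction

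A batch of jobs with random sizes can be served in two ways. The jobs can wait in one queue, from which idle machines draw work, or they can be divided among the machines before any of them runs. Goel and Indyk [8] gave an approximation scheme for the second problem with exponential jobs, and motivated it by multi-server systems whose queues must be filled in advance. We ask what this requirement costs. They also showed that Graham's rule is a 2 approximation for Poisson jobs, whereas their algorithm for exponential jobs is not online. We ask how well the rule does for exponential jobs.

Throughout, there are $m$ identical machines and $n$ independent nonnegative jobs $X_j$ with means $0<\lambda_j<\infty$. We compare three optima.

**Static Load Balancing:** An *allocation* fixes a machine for every job. Its cost is $\mathbf E[\max_i L_i]$, where $L_i$ is the total size of the jobs on machine $i$. The least cost is $\mathrm{ST}$.

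**Adaptive Load Balancing:** A *policy* may start a waiting job on an idle machine at any time, using what it has observed so far. It learns the size of a job when the job finishes. The infimum of the expected makespan is $\mathrm{AD}$.

**Omniscient Load Balancing:** All sizes are revealed first, and the jobs are then allocated optimally. The expected makespan is $\mathrm{OM}$.

Put $\bar\mu=\frac1m\sum_j\lambda_j$ and $M=\mathbf E[\max_jX_j]$. Then
$$\max(\bar\mu,M)\le \mathrm{OM}\le\mathrm{AD}\le\mathrm{ST}.$$
The *adaptivity gap* $G(m)$ is the supremum of $\mathrm{ST}/\mathrm{AD}$ over all instances with exponential jobs and $m$ machines.

### 1.1 Previous work

Kleinberg, Rabani and Tardos [13] approximate ST within a constant for arbitrary distributions. Approximation schemes are known for exponential [8] and Poisson [5] jobs. These results compare allocations only with other allocations.

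For arbitrary distributions, the worst-case values of ST/AD and ST/OM are $\Theta(\log m/\log\log m)$ [10, 7, 1]. Sagnol and Schmidt genannt Waldschmidt [15] reduce the loss by allowing delayed reassignments. Alemán Espinosa *et al.* [1] make it constant by reserving two machines per job. For a different objective, extensible bin packing, the price of allocating in advance is exactly $1+1/e$ [16]. With exponential jobs, AD is attained by starting the jobs in decreasing order of mean [3]. Kruskal and Weiss [14] compare static and dynamic allocation of identically distributed tasks.

Our estimates are related to standard tail bounds for sums of exponentials [12], and our job weights to the effective bandwidths used in [13]. Hitczenko, Montgomery-Smith and Oleszkiewicz [11] determine, up to constant factors, the moments of sums of symmetric variables with log-convex tails. Such estimates already suggest that the ratios below are bounded. Our contribution is their exact values, which to our knowledge were not known.

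### 1.2 Our Results

Let
$$\alpha=\frac1{1-(1+\sqrt2)e^{-\sqrt2}}\approx2.421,$$
and let $\rho\approx3.146$ be the root greater than 1 of $\rho-\ln\rho=2$.

Our main result is that $G(m)=\alpha-\Theta(\log\log m/\log m)$. The allocation that achieves it is found by sorting and two linear passes. It keeps jobs of similar mean together and is deliberately unbalanced: the target loads of its machines differ by a factor of about $e^{\sqrt2}\approx4.1$.

We also show that Graham's rule costs at most $\rho\cdot\mathrm{OM}$ for exponential jobs, for every $m$. It costs at most $4\cdot\mathrm{OM}$ if the jobs have *decreasing failure rates* (DFR), meaning that each tail $\mathbf{Pr}[X_j>y]$ is log-convex on $[0,\infty)$. An atom at zero is allowed. This class contains all mixtures of exponentials and the Weibull distributions of shape at most 1. Both constants are tight as $m\to\infty$. Table 1 collects the results.

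| Ratio | Exponential Jobs | DFR Jobs | Weibull Jobs, Shape $>1$ |
|---|---|---|---|
| Graham's rule / ST, over all $m$ | $\rho$ | $4$ | not studied |
| ST / OM, over all $m$ | $\rho$ | $4$ | unbounded |
| ST / AD, as $m\to\infty$ | $\alpha$ | between $\alpha$ and $4$ | unbounded |

**Table 1. Worst-case ratios proved in this paper.**

We prove $G(m)<\alpha$ only for sufficiently large $m$. For the finitely many other values our bound is $G(m)\le\rho$.

We write $\ell=\ln m$, $y^+=\max(y,0)$ and $H_r=\sum_{i\le r}1/i$.

## 2 Graham's Rule for Exponential Jobs

**Graham's rule on the means [9, 8]** *Take the jobs in any order, and give each to a machine whose expected load is currently least.*

We use one property of this rule: on each machine, the means of all jobs but the last add up to at most $\bar\mu$.

**Theorem 2.1** *For exponential jobs and every $m$, Graham's rule costs at most $\rho\max(\bar\mu,M)\le\rho\cdot\mathrm{OM}$.*

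The proof compares each machine with its job of largest mean. We write $Y\le_{\rm sd}Z$ if $\mathbf{Pr}[Y>y]\le\mathbf{Pr}[Z>y]$ for all $y$.

**Lemma 2.1** *Let $X$ be exponential with mean $\lambda$. Let $R$ be an independent sum of independent exponentials whose means are at most $\lambda$ and add up to at most $\mu$. For $0<\theta<1$ and $c=-\ln(1-\theta)/\theta$,*
$$X+R\le_{\rm sd}c\mu+X/\theta .$$

**Proof:** By convexity, $-\ln(1-\theta\lambda_j/\lambda)\le c\theta\lambda_j/\lambda$ whenever $\lambda_j\le\lambda$. So $\mathbf E[e^{\theta R/\lambda}]\le e^{c\theta\mu/\lambda}$, and
$$\mathbf{Pr}[X+R>y]=\mathbf E[\min(1,e^{(R-y)/\lambda})]\le\mathbf E[e^{\theta(R-y)/\lambda}]\le e^{-\theta(y-c\mu)/\lambda}.$$
For $y\ge c\mu$, the right side is $\mathbf{Pr}[c\mu+X/\theta>y]$. For smaller $y$ there is nothing to prove. □

Now we prove Theorem 2.1. On each nonempty machine, the means of all jobs but the one of largest mean add up to at most $\bar\mu$. Apply Lemma 2.1 to every such machine. The machines are independent, so the cost is at most $c\bar\mu+M/\theta$. For $\theta=1-1/\rho$ we have $c+1/\theta=(1+\ln\rho)/(1-1/\rho)=\rho$. □

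Tightness is shown in Section 4.2.

## 3 The Adaptivity Gap with Exponential Jobs

**Theorem 3.1** *There are constants $c_1,c_2>0$ such that, for all sufficiently large $m$,*
$$\alpha-c_1\frac{\ln\ln m}{\ln m}\le G(m)\le\alpha-c_2\frac{\ln\ln m}{\ln m}.$$

Here is the idea. Suppose a policy finishes near time 1. A job of mean $\lambda$ that it starts at time $t$ should overrun with probability at most about $1/m$, so $\lambda\lesssim(1-t)/\ell$. We give all jobs of this kind their own machines, and load each machine until it exceeds a target $x$ with probability about $1/m$. Counting machines determines $x$.

Both halves of the proof use the function $g(v)=1-(1+v)e^{-v}$. It satisfies $g'(v)=ve^{-v}$ and $g(v)\le v^2/2$ for $v\ge0$, and $\alpha=1/g(\sqrt2)$. If $\mu=xe^{-v}$, differentiation gives
$$\max_{\theta<1}\,[\theta x+\mu\ln(1-\theta)]=x\,g(v).\tag{1}$$

Given small numbers $\epsilon$ and $\delta$, set
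$$\eta=1-\epsilon,\qquad v_0=\sqrt{2\eta(1+\delta)},\qquad x=\eta/g(v_0).$$
For $0\le t\le1$, define $v(t)\in[0,v_0]$ and $\mu(t)$ by
$$x\,g(v(t))=\eta(1-t),\qquad \mu(t)=xe^{-v(t)}.\tag{2}$$
We call $\mu(\cdot)$ the *profile* with parameters $(\epsilon,\delta)$. It increases from $xe^{-v_0}$ to $x$. Substituting $v$ for $t$ gives
$$\int_0^1\frac{dt}{\mu(t)}=\int_0^{v_0}\frac{v\,dv}{\eta}=1+\delta.\tag{3}$$
Taylor expansion at $\epsilon=\delta=0$ gives
$$x=\alpha-\alpha(1-\alpha e^{-\sqrt2})\,\epsilon+O(\epsilon^2+|\delta|).\tag{4}$$
Note that $\alpha e^{-\sqrt2}<1$, because $e^{\sqrt2}>2+\sqrt2$.

Section 3.1 bounds AD from below, Section 3.2 constructs the allocation, and Section 3.3 gives a matching instance. In this section $m$ is large and all implied constants are absolute.

### 3.1 Bounding the adaptive optimum

**Lemma 3.1** *Let $J$ be a nonempty set of jobs with means at least $\lambda$, and let $r=\min(|J|,m)$. For every policy, the expected makespan, conditioned on the sizes of the jobs outside $J$, is at least*
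$$\frac1m\sum_{j\in J}\lambda_j+\lambda(H_r-1).$$

**Proof:** Fix the sizes outside $J$. For $1\le i\le r$, let $T_i$ be the length of the period in which exactly $i$ jobs of $J$ are unfinished. By memorylessness, jobs of $J$ finish at rate at most $i/\lambda$ during this period. The period ends with such a completion, so $\mathbf E[T_i]\ge\lambda/i$.

During the period, at least $m-i$ machines are not working on $J$. Hence the makespan $C$ satisfies
$$mC\ge\sum_{j\in J}X_j+\sum_{i\le r}(m-i)T_i.$$
Take expectations and use $\sum_{i\le r}(m-i)/(mi)=H_r-r/m\ge H_r-1$. □

### 3.2 Obtaining the allocation

If $n\le m$, we give every job its own machine, which costs $M\le\mathrm{AD}$. So assume $n>m$.

Let $d=\lceil\sqrt m\rceil$, and let $D$ consist of the $d$ jobs of largest mean. Number the jobs *outside* $D$ so that $\lambda_1\ge\lambda_2\ge\cdots$, and put
$$t_j=\frac1m\sum_{i\le j}\lambda_i,\qquad h_j=\ln\min(j,m)-1.$$
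Rescale the instance so that $\max_{j\ge d}(t_j+\lambda_jh_j)=1$. Then
$$\lambda_j\le(1-t_j)/h_j\quad\text{and}\quad h_j\ge\ell/2-1\qquad\text{for all } j\ge d.\tag{5}$$

Let $M_D$ be the largest size in $D$, and let $\Delta=\mathbf E[(M_D-1)^+]$. Given the sizes in $D$, every policy has expected makespan at least 1, by Lemma 3.1 applied to the sets $\{1,\dots,j\}$. Its makespan is also at least $M_D$. Therefore
$$\mathrm{AD}\ge\mathbf E[\max(1,M_D)]=1+\Delta.\tag{6}$$

Use the profile with $\epsilon=(\ln\ell)/(4\ell)$ and $\delta=-3d/m$. The allocation is as follows.

1. Give a separate machine to each job in $D$ and to each of the jobs $1,\dots,d$.
2. Let $j$ be the first unallocated job. Open a new machine and call $j$ its *leader*. Give it jobs $j,j+1,\dots$ until its expected load is at least $\mu(t_j)$ or no jobs remain. Repeat while jobs remain.

**Lemma 3.2** *At most $m$ machines are used.*

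**Proof:** Let $p_0=t_d$, and let $p_i\le1$ be the value of $t_j$ at the last job of the $i$-th machine of step 2. This machine has expected load $m(p_i-p_{i-1})\le x+\lambda_d=O(1)$. Unless it is the last machine, its expected load is at least $\mu(p_{i-1})$. So step 2 opens at most
$$1+m\sum_i\frac{p_i-p_{i-1}}{\mu(p_{i-1})}$$
machines.

The sum is a Riemann sum, of mesh $O(1/m)$, for the bounded monotone function $1/\mu$. By (3) it is at most $1+\delta+O(1/m)$. Thus step 2 opens at most $m-3d+O(1)\le m-2d$ machines. □

**Lemma 3.3** *Let $L$ be a sum of independent exponentials. Suppose one has mean $\lambda$, and the others have means that are at most $\lambda$ and add up to at most $\mu=xe^{-v}$, where $v>0$. Then*
$$\mathbf E[(L-x)^+]\le\frac{\lambda^{3/2}}{(1-e^{-v})^2\sqrt{2\pi\mu}}\;e^{-xg(v)/\lambda}.$$

**Proof:** Write $Z_s$ for a gamma variable of shape $s$ and scale 1. For $s<1$, write $Z_1=Z_s+Z'_{1-s}$ with independent terms. Then $\mathbf E[\lambda Z_s\mid Z_1]=s\lambda Z_1$, which is exponential with mean $s\lambda$. Apply this to every summand of $L$, independently. Jensen's inequality gives
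$$\mathbf E[(L-x)^+]\le\lambda\,\mathbf E[(Z_{k+1}-z)^+],\qquad k=\mu/\lambda,\quad z=x/\lambda.$$

The density of $Z_{k+1}$ is $f(y)=y^ke^{-y}/\Gamma(k+1)$. For $y\ge z$ we have $(\ln f)'(y)=k/y-1\le-(1-e^{-v})$. Hence $\mathbf E[(Z_{k+1}-z)^+]\le f(z)/(1-e^{-v})^2$. Finally, Stirling's bound $\Gamma(k+1)\ge\sqrt{2\pi k}\,(k/e)^k$, valid for real $k>0$, gives $f(z)\le e^{-zg(v)}/\sqrt{2\pi k}$. □

**Lemma 3.4** *The machines of step 2 satisfy $\sum_i\mathbf E[(L_i-x)^+]=O(\ell^{-5/4})$.*

**Proof:** Consider a machine with leader $j$, and let $v=v(t_j)$. By (5), $t_j<1$, so $v>0$. Without its last job, the machine has expected load less than $\mu(t_j)$. The same therefore holds without its leader, and Lemma 3.3 applies.

By (2) and (5), $xg(v)/\lambda_j\ge\eta h_j$. In particular $\lambda_j=O(v^2/\ell)$. Also $1-e^{-v}=\Omega(v)$ and $\mu(t_j)=\Omega(1)$, because $v\le\sqrt2$. So the machine contributes
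$$O(\ell^{-3/2})\,e^{-\eta h_j}=O(\ell^{-3/2})\,\frac{m^{\epsilon}}{\min(j,m)}=\frac{O(\ell^{-5/4})}{\min(j,m)}.$$

Every machine of step 2 except the last holds at least $\mu(0)/\lambda_d=\Omega(\ell)$ jobs. So the $i$-th leader has index at least $d+\Omega((i-1)\ell)$. There are at most $m$ leaders. The sum of $1/\min(j,m)\le1/m+1/j$ over all leaders is thus at most $1+1/d+O(H_m/\ell)=O(1)$. □

We can now prove the upper bound of Theorem 3.1. The largest of $X_1,\dots,X_d$ is stochastically dominated by $M_D$, and $x\ge2$. So the machines of step 1 increase the expected makespan beyond $x$ by at most $2\Delta$. By Lemma 3.4 and (6), the allocation costs at most
$$x+O(\ell^{-5/4})+2\Delta\le\big(x+O(\ell^{-5/4})\big)\,\mathrm{AD}.$$
By (4), $x+O(\ell^{-5/4})=\alpha-\Omega((\ln\ell)/\ell)$.

### 3.3 Obtaining a matching instance

Let $h=\ell+\ln\ell$. Starting from $t_0=0$, define
$$\lambda_j=\frac{1-t_{j-1}}h,\qquad t_j=t_{j-1}+\frac{\lambda_j}m,$$
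and stop at the first $n$ with $t_n\ge1-1/\ell$. The means form a geometric progression, and $t_n<1$.

**Lemma 3.5** *For this instance, $\mathrm{AD}\le1+2/\ell$.*

**Proof:** Start the jobs in order, each as soon as a machine is free. Job $j$ starts by time $\frac1m\sum_{i<j}X_i$. So the makespan is at most
$$\max_j(t_{j-1}+X_j)+\frac1m\max_j\sum_{i<j}(X_i-\lambda_i).$$
The first term has expectation at most $1+\sum_j\lambda_je^{-h}\le1+me^{-h}=1+1/\ell$. By Doob's inequality, the second has expectation at most $\frac2m(\sum_i\lambda_i^2)^{1/2}\le2/\sqrt m$. □

An allocation may mix jobs of different means on one machine, and we must show that this does not help. The tool is a converse of the Chernoff bound.

**Lemma 3.6** *Let $L$ be a nonempty sum of independent exponentials with $\mathbf{Pr}[L>x]\le e^{-q}$, where $q>1$. Then, for some $s>0$,*
$$\ln\mathbf E[e^{sL}]\le sx-(q-1-\ln q).$$

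**Proof:** Log-concavity of tails is preserved by independent sums [2], so $\ln\mathbf{Pr}[L>y]$ is concave in $y$. Choose $z\le x$ at which it equals $-q$, and let $-r<0$ be its slope there. Then $\mathbf{Pr}[L>y]\le e^{-q-r(y-z)}$ for all $y$. That is, $L\le_{\rm sd}z+(Z-q)/r$, where $Z$ is exponential with mean 1. For $s=r(1-1/q)$ this gives $\mathbf E[e^{sL}]\le q\,e^{sz-(q-1)}$. □

Put $q=\ell-2\ln\ell$ and $q'=q-1-\ln q$. Use the profile with $\eta=q'/h$ and $\delta=(\ln\ell)/\ell$. By (4), $x=\alpha-O((\ln\ell)/\ell)$. Give job $j$ the *weight* $w_j=\lambda_j/\mu(t_{j-1})$. Since $\mu$ is increasing, (3) gives
$$\sum_jw_j\ge m\int_0^{t_n}\frac{dt}{\mu(t)}\ge m\Big(1+\frac{\ln\ell-O(1)}{\ell}\Big).\tag{7}$$

**Lemma 3.7** *If the load $L$ of a machine satisfies $\mathbf{Pr}[L>x]\le e^{-q}$, then its jobs have total weight at most 1.*

**Proof:** Assume the machine is nonempty, and take $s$ from Lemma 3.6. Then $s\lambda_j<1$ for each of its jobs, and
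$$0<\sum_j-\ln(1-s\lambda_j)\le sx-q'.$$
By (2), $x\,g(v(t_{j-1}))=\eta h\lambda_j=q'\lambda_j$. So (1), with $\theta=s\lambda_j$, gives
$$s\lambda_jx+\mu(t_{j-1})\ln(1-s\lambda_j)\le q'\lambda_j.$$
Equivalently, $w_j(sx-q')\le-\ln(1-s\lambda_j)$. Sum over the jobs of the machine and divide by $sx-q'$. □

We can now prove the lower bound of Theorem 3.1. Suppose that some allocation costs at most $x(1-1/\ell)$. By Markov's inequality, $\mathbf{Pr}[\max_iL_i\le x]\ge1/\ell$. By independence, $\sum_i\mathbf{Pr}[L_i>x]\le\ln\ell$.

Since $e^{-q}=\ell^2/m$, at most $m(\ln\ell)/\ell^2$ machines violate the hypothesis of Lemma 3.7. Each of them has expected load at most $x$, and hence weight at most $x/\mu(0)=O(1)$. The total weight is therefore at most $m(1+O((\ln\ell)/\ell^2))$, contradicting (7).

Thus $\mathrm{ST}>x(1-1/\ell)$. With Lemma 3.5, this gives $G(m)\ge\alpha-O((\ln\ell)/\ell)$ and completes the proof of Theorem 3.1. □

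## 4 Heavier and Lighter Tails

### 4.1 Graham's Rule with DFR Jobs

**Theorem 4.1** *For DFR jobs and every $m$, Graham's rule costs at most $2\bar\mu+2M\le4\cdot\mathrm{OM}$.*

DFR jobs need not have exponential moments, or even variances, so Lemma 2.1 must be replaced. Write $F_j(y)=\mathbf{Pr}[X_j>y]$. We use the fact that sums of log-convex functions are log-convex.

**Lemma 4.1** *Let $X_0,\dots,X_k$ be independent DFR variables, and let $\mu=\lambda_1+\dots+\lambda_k$. For every $t\ge0$,*
$$\mathbf E\Big[\Big(\sum_{j=0}^kX_j-2\mu-2t\Big)^+\Big]\le\frac54\sum_{j=0}^k\mathbf E[(X_j-t)^+].$$

**Proof:** The case $k=0$ is clear, so let $k\ge1$. Put $N=F_1+\dots+F_k$ and $T(t)=\int_t^\infty N$. Thus $T(0)=\mu$.

*Two consequences of log-convexity.* Let $s>0$, $0\le w\le s/2$ and $p=w/s$. The points $2w$ and $s-w$ lie in $[w,s]$ and add up to $w+s$. Hence $N(2w)N(s-w)\le N(w)N(s)$, and so
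$$\int_0^{s/2}N(2w)N(s-w)\,dw\le\mu N(s).\tag{8}$$
Also $N(2w)\le N(w)^{1-p}N(s+w)^p$ and $F_0(s-w)\le F_0(s)^{1-p}$. By the weighted arithmetic-geometric mean inequality,
$$N(2w)F_0(s-w)\le N(w)F_0(s)+p\,N(s+w).$$
On $[0,s/2]$, the factor $p$ increases and has average $1/4$, while $N(s+w)$ decreases. Chebyshev's integral inequality now gives
$$\int_0^{s/2}N(2w)F_0(s-w)\,dw\le\mu F_0(s)+T(s)/4.\tag{9}$$

*Identical summands.* Fix an integer $r\ge k$. Let $Y_1,\dots,Y_r$ have tail $N/r$, and so mean $b=\mu/r$, and be independent of each other and of $X_0$. Define
$$V_i=X_0+\sum_{l\le i}(Y_l-2b),\qquad Q_i=F_0+\frac{5i}{4r}N,\qquad U_i(t)=\int_t^\infty Q_i.$$
We show by induction on $i$ that $\mathbf E[(V_i-2t)^+]\le U_i(t)$ for all $t\ge0$. This is clear for $i=0$.

For the step, put $s=t+b$ and $Y'=\min(Y_{i+1},s)$. Then
$$(V_{i+1}-2t)^+\le\big(V_i-2(s-Y'/2)\big)^++(Y_{i+1}-s)^+.$$
Using the induction hypothesis, then (8) and (9), and then the fact that $Q_i$ decreases, we get
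$$\begin{aligned}\mathbf E[(V_{i+1}-2t)^+]&\le\mathbf E[U_i(s-Y'/2)]+T(s)/r\\&=U_i(s)+\frac1r\int_0^{s/2}N(2w)Q_i(s-w)\,dw+T(s)/r\\&\le U_i(s)+b\,Q_i(s)+\frac5{4r}T(s)\\&\le U_i(t)+\frac5{4r}T(t)=U_{i+1}(t).\end{aligned}$$

*The original summands.* We use a standard comparison from risk theory [4]. Let $P_j$ be the sum of a Poisson number, with mean 1, of independent copies of $X_j$. For every real $c$ we have $\mathbf E[(X_j-c)^+]\le\mathbf E[(P_j-c)^+]$. For $c\ge0$ this holds because $y\mapsto(y-c)^+$ is superadditive on $[0,\infty)$, and for $c<0$ because the means agree. So replacing $X_1,\dots,X_k$ one at a time by independent $P_1,\dots,P_k$ can only increase the left side of the lemma.

If $\varphi_j$ is the characteristic function of $X_j$, then $Y_1+\dots+Y_r$ has characteristic function $(1+\frac1r\sum_{j\ge1}(\varphi_j-1))^r$. It therefore converges in distribution to $P_1+\dots+P_k$ as $r\to\infty$. By Fatou's lemma, the left side of the lemma is at most
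$$\liminf_{r\to\infty}\mathbf E[(V_r-2t)^+]\le\mathbf E[(X_0-t)^+]+\tfrac54T(t).$$
This is at most the right side. □

**Lemma 4.2** *For independent DFR jobs, there is a $t\ge0$ with $t+\frac58\sum_j\mathbf E[(X_j-t)^+]\le M$.*

**Proof:** Now let $N=\sum_jF_j$ run over all jobs. Take the least $t\ge0$ with $\frac58N(t)\le1$. The left side of the claim is then $\int_0^\infty\min(1,\frac58N)$, while $M\ge\int_0^\infty(1-e^{-N})$. So it suffices to prove
$$\int_0^\infty\phi(N(y))\,dy\ge0,\qquad\text{where }\phi(z)=1-e^{-z}-\min(1,\tfrac58z).$$

The function $w\mapsto\phi(e^{-w})$ changes sign once, from negative to positive, at some point $w_1$. Recall that $\int_0^Z(1-e^{-z})\,dz/z=\ln Z+\gamma+o(1)$, where $\gamma$ is Euler's constant. Hence
$$\int_{-\infty}^\infty\phi(e^{-w})\,dw=\gamma-1+\ln(8/5)>0.$$

The map $y\mapsto-\ln N(y)$ is concave, increasing and unbounded. Its inverse therefore has a nondecreasing right derivative $\psi(w)\ge0$, which we extend by zero for $w<-\ln N(0)$. Changing variables,
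$$\int_0^\infty\phi(N(y))\,dy=\int_{-\infty}^\infty\phi(e^{-w})\psi(w)\,dw\ge\psi(w_1)\int_{-\infty}^\infty\phi(e^{-w})\,dw\ge0.$$
□

To prove Theorem 4.1, take $t$ from Lemma 4.2. Apply Lemma 4.1 to each nonempty machine, with its last job as $X_0$. The cost is at most
$$2\bar\mu+2t+\sum_i\mathbf E[(L_i-2\bar\mu-2t)^+]\le2\bar\mu+2t+\frac54\sum_j\mathbf E[(X_j-t)^+]\le2\bar\mu+2M.$$
□

### 4.2 Tight Instances

**Theorem 4.2** *For every $\epsilon>0$ and all sufficiently large $m$, there are instances with exponential jobs in which*

1. $\mathrm{ST}\ge(\rho-\epsilon)\,\mathrm{OM}$, *and*
2. *Graham's rule costs at least $(\rho-\epsilon)\,\mathrm{ST}$,*

*respectively. The same holds for DFR jobs with 4 in place of $\rho$.*

Fix $q\in(0,1]$, and call a job *risky* if its tail is $qe^{-y}$. Such a job is DFR with mean $q$, and it is exponential if $q=1$. Fix $y>1$. By Cramér's theorem [6], the sum of $k$ risky jobs exceeds $ykq$ with probability $e^{-kq(I_q(y)+o(1))}$ as $k\to\infty$, where
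$$I_q(y)=\sup_{0\le\theta<1}\Big[\theta y-\frac1q\ln\Big(1+\frac{q\theta}{1-\theta}\Big)\Big].$$
The function $I_q$ is continuous and strictly increasing on $[1,\infty)$. Define $\rho_q>1$ by $I_q(\rho_q)=1$. Since $I_1(y)=y-1-\ln y$, we have $\rho_1=\rho$.

The bracket is concave in $\theta$. As $q\to0$, it converges pointwise from above to $\theta y-\theta/(1-\theta)$, which has a unique interior maximum of value $(\sqrt y-1)^2$. Hence $I_q(y)\to(\sqrt y-1)^2$. It follows that $\rho_q\le4$ and $\rho_q\to4$.

It therefore suffices to obtain both ratios $\rho_q-o(1)$ for fixed $q$. Let $k=\lceil\ell/q\rceil$.

**Proof of part 1:** Take $n=mk$ risky jobs, and let $X_{(i)}$ be the $i$-th largest size. Allocating the realized sizes greedily in decreasing order gives makespan at most $\max(X_{(1)},\frac1m\sum_jX_j+X_{(m+1)})$. We have three estimates:

- $\mathbf E[(X_{(1)}-\ln n)^+]\le1$.
- $\frac1m\sum_jX_j$ has mean at most $\ell+1$ and variance $o(1)$.
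- $X_{(m+1)}\le\ln k+\frac1m\sum_j(X_j-\ln k)^+$, which has mean at most $\ln k+1$.

Together they give $\mathrm{OM}\le(1+o(1))\ell$.

Now consider an allocation of cost at most $4\ell$. It has at most $4k$ jobs on each machine. For fixed $\xi\in(0,1)$, at least $\xi m/4$ machines must then have at least $(1-\xi)k$ jobs. Each of these exceeds load $(1-\xi)\rho_q\ell$ with probability at least $m^{-(1-\xi)+o(1)}$. By independence, one of them does so with probability $1-o(1)$. Since $\xi$ is arbitrary and $\rho_q\le4$, we get $\mathrm{ST}\ge(\rho_q-o(1))\ell$. □

**Proof of part 2:** Let $m'=\lfloor m/\ell^2\rfloor$. First present $m-m'$ exponential jobs of mean $q/(2m^2)$. These go to distinct machines; call the other $m'$ machines *marked*. Then present $k$ rounds. Each round consists of $m'$ risky jobs, followed by $(m-m')m^2$ exponential jobs of mean $q/m^2$.

By induction on the round, Graham's rule gives one risky job to each marked machine and $m^2$ small jobs to each other machine. So every marked machine ends with $k$ risky jobs. For fixed $1<y<\rho_q$, each of these $m^{1-o(1)}$ machines exceeds load $y\ell$ with probability at least $m^{-I_q(y)+o(1)}$. The rule therefore costs at least $(\rho_q-o(1))\ell$.

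For comparison, give each of the $m'k=o(m)$ risky jobs its own machine, and spread the small jobs evenly over the other machines. Those machines have expected loads at most $(1+o(1))\ell$, and the variances of their loads add up to $o(1)$. The expected excesses of the risky jobs over $\ell$ add up to $m'kq/m=o(1)$. So $\mathrm{ST}\le(1+o(1))\ell$. □

### 4.3 Weibull Jobs with Lighter Tails

Weibull jobs, with tail $\exp(-y^\beta)$, are DFR when $\beta\le1$. Theorem 4.1 then bounds ST/AD by 4. The exponential case $\beta=1$ is the last in this family for which the ratio is bounded.

**Theorem 4.3** *For fixed $\beta>1$, there are instances of identically distributed Weibull jobs of shape $\beta$ with $\mathrm{ST}/\mathrm{AD}=\Omega((\ln m)^{(\beta-1)/\beta^2})$.*

**Proof:** Take $n=mk$ jobs, where $k=\lceil\ell^{1/\beta}\rceil$. Each $X_j^\beta$ is exponential with mean 1, so Jensen's inequality gives $M\le H_n^{1/\beta}=O(k)$. Starting a job whenever a machine is free gives $\mathrm{AD}\le\bar\mu+M=O(k)$.

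An allocation of cost at most $k\ell$ has $O(k\ell)$ jobs on each machine. So $\Omega(m/\ell)$ of its machines have at least $k/2$ jobs. Let $z=(\ell/(2k))^{1/\beta}$. On each such machine, a fixed set of $\lceil k/2\rceil$ jobs all exceed $z$ with probability at least $e^{-kz^\beta}=m^{-1/2}$. With probability $1-o(1)$ this happens on some machine. Hence $\mathrm{ST}=\Omega(k\min(\ell,z))$, and $z=\Theta(\ell^{(\beta-1)/\beta^2})$. □
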